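# A Short Convergence Proof For Probabilistic Search In Robust Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty and Chaudhuri proposed two randomized algorithms for selecting an optimal $l$-tuple of observations. They showed that the best tuple found converges to a global minimum under three conditions on the sampling weights and the divergence of a certain series. Their proof goes through the strong ergodicity of a non-homogeneous Markov chain. We prove the theorem in a few lines, by bounding from below the chance that one iteration examines an optimum. The argument gives almost sure convergence and an explicit error bound, and it uses none of the three conditions. It applies to every objective function when repeated indices are allowed, as in the original proof, and to symmetric objective functions when they are forbidden. The remaining case, a non-symmetric objective with repetitions forbidden, is not covered by the original proof. We settle it by a separate and longer argument, using the divergence assumption and two of the three conditions.

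**Keywords:** Combinatorial optimization; Gibbs sampler; Metropolis algorithm; PPS sampling; Random search; Simulated annealing.

## 1 Introduction : Finding An Optimal Subset Of The Data

A number of robust procedures are defined through a best subset of the observations. The minimum covariance determinant (MCD) estimator looks for the half sample whose covariance matrix has the smallest determinant. Half-space depth and least median of squares regression look for hyperplanes determined by a few data points, and transformation retransformation medians look for a good data-driven coordinate system. In each case, a nonnegative function $h(i_1,\ldots,i_l)$ of $l<n$ indices from $\{1,\ldots,n\}$ has to be minimized, and there are usually too many candidates to list.

Chakraborty and Chaudhuri (2005, 2008) introduced two algorithms for this problem. Each moves a current tuple $\boldsymbol Z_k$ at random, one coordinate at a time, and stores the best tuple $\boldsymbol M_k$ examined so far. Their main theorem asserts that $\boldsymbol M_k$ converges to a global minimum. They deduce it from the limiting distribution of $\boldsymbol Z_k$, which they obtain from the contraction coefficients of Dobrushin and an ergodic theorem in Winkler (2003). We know of no other proof of their theorem. Our references to their text are to the 2005 manuscript, which we have not compared with the journal version.

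For $\boldsymbol M_k$ to converge, however, an optimum has to be examined only once. This principle is classical. Solis and Wets (1981) proved the convergence of random search by multiplying the probabilities of missing the optimal region. Anily and Federgruen (1987) distinguished reaching an optimum from converging in distribution for annealing with general acceptance probabilities, and Rudolph (1994) made a similar distinction for genetic algorithms that retain their best solution. The lower bound on transition probabilities that we need goes back to Geman and Geman (1984), and it also appears in the proof of Chakraborty and Chaudhuri.

In this article, we show that this bound and this principle already give the whole theorem. Section 2 describes the algorithms and states the results, and Section 3 compares the argument with earlier ones. The proofs are in the Appendix, and they rely on no result from the works cited.

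## 2 Probabilistic Search And Its Convergence

The problem is posed by Chakraborty and Chaudhuri on tuples of distinct indices. On the other hand, their algorithms draw every coordinate from all of $\{1,\ldots,n\}$, and their proof uses the fact that one iteration can lead from any tuple to any other. We therefore treat both possible state spaces.

* *Repetitions allowed:* $\mathcal S=\{1,\ldots,n\}^l$. This is the setting of the original proof.
* *Repetitions forbidden:* $\mathcal S$ consists of the $l$-tuples with distinct entries.

Let $H$ be the set of global minima of $h:\mathcal S\to[0,\infty)$. We call $h$ *symmetric* if it does not depend on the order of its arguments. Given positive functions $g_1,g_2,\ldots$, the *weight* of $\boldsymbol x\in\mathcal S$ in the $k$-th iteration is $w_k(\boldsymbol x)=g_k\{h(\boldsymbol x)\}$. The *line* $L_r(\boldsymbol x)$ is the set of tuples in $\mathcal S$ that agree with $\boldsymbol x$ outside the $r$-th coordinate. It contains $\boldsymbol x$ and has at most $n$ members.

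Both algorithms start from an arbitrary $\boldsymbol Z_1=\boldsymbol M_1\in\mathcal S$. The $k$-th iteration turns $\boldsymbol Z_k$ into $\boldsymbol Z_{k+1}$ by updating the coordinates $r=1,\ldots,l$ in this order. The record $\boldsymbol M_{k+1}$ is a best tuple among $\boldsymbol M_k$ and the tuples examined during the iteration, with ties decided in favour of $\boldsymbol M_k$.

### 2.1 Algorithm 1: PPS Updates

To update the $r$-th coordinate of the current tuple $\boldsymbol x$, examine every member of $L_r(\boldsymbol x)$. Then move to one of them, chosen with probability proportional to its weight.

### 2.2 Algorithm 2: Acceptance-Rejection Updates

Draw $i$ uniformly from $\{1,\ldots,n\}$, and let $\boldsymbol y$ be $\boldsymbol x$ with its $r$-th coordinate set to $i$. If $\boldsymbol y\in\mathcal S$, examine it and move to it with probability $\min\{w_k(\boldsymbol y)/w_k(\boldsymbol x),1\}$. In all other cases, remain at $\boldsymbol x$.

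### 2.3 Convergence Results

Put

$$\Delta_k=\max\left\{\left|\log\frac{w_k(\boldsymbol x)}{w_k(\boldsymbol y)}\right| : \boldsymbol x,\boldsymbol y\in\mathcal S\text{ differ in one coordinate}\right\},\qquad \pi_k(\boldsymbol x)=\frac{w_k(\boldsymbol x)}{\sum_{\boldsymbol y\in\mathcal S}w_k(\boldsymbol y)}.$$

Theorem 2.1 of Chakraborty and Chaudhuri states that $\boldsymbol M_k$ converges to an element of $H$, from any initial tuple, provided that

$$\sum_k e^{-l\Delta_k}=\infty \tag{2.1}$$

and the following conditions hold.

**Condition 1:** Each $g_k$ is decreasing, with values in $(0,1)$.

**Condition 2:** $w_k(\boldsymbol x)\to0$ for every $\boldsymbol x\notin H$.

**Condition 3:** $\sum_k\max_{\boldsymbol x}|\pi_{k+1}(\boldsymbol x)-\pi_k(\boldsymbol x)|<\infty$.

Our main result contains their theorem in the setting in which they prove it, and it assumes none of Conditions 1–3.

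**Theorem 2.1** *Suppose that repetitions are allowed, or that they are forbidden and $h$ is symmetric. Then, for either algorithm, any positive functions $g_k$ and any initial tuple,*

$$P(\boldsymbol M_{N+1}\notin H)\le\exp\left\{-n^{-l}\sum_{k=1}^N e^{-(l-1)\Delta_k}\right\}. \tag{2.2}$$

*If $\sum_k e^{-(l-1)\Delta_k}=\infty$, and in particular if (2.1) holds, then with probability one there is an $\boldsymbol M\in H$ such that $\boldsymbol M_k=\boldsymbol M$ for all large $k$.*

The MCD and half-space depth criteria are symmetric. The transformation retransformation criterion is not, since it singles out one observation as the origin. If repetitions are forbidden for such a criterion, the optimum may be out of reach of a single iteration. For example, no iteration leads from $(1,2)$ to $(2,1)$, so that the original proof does not apply either. The next result closes this case.

**Theorem 2.2** *Suppose that repetitions are forbidden, that $h$ is arbitrary, and that (2.1) and Conditions 1 and 3 hold. Then, for either algorithm and any initial tuple, with probability one there is an $\boldsymbol M\in H$ such that $\boldsymbol M_k=\boldsymbol M$ for all large $k$.*

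Thus the theorem of Chakraborty and Chaudhuri holds for every $h$ on both state spaces.

### 2.4 Rates For The Usual Choice Of $g_k$

Take $g_k(t)=\exp(-T_kt)$ with $T_k>0$. Let $\Delta$ be the largest change in $h$ caused by changing one coordinate, and assume that $\Delta>0$. Then $\Delta_k=T_k\Delta$. For the two schedules below, Theorems 2.2 and 2.3 of Chakraborty and Chaudhuri give error probabilities that decrease like a power of $N$. The bound (2.2) decreases faster than every power.

**Corollary 2.3** *Suppose that repetitions are allowed, or that they are forbidden and $h$ is symmetric.*

(i) *If $T_k=(l\Delta)^{-1}\log(k+1)$, then $P(\boldsymbol M_{N+1}\notin H)\le\exp\{-N^{1/l}/(2n^l)\}$.*

(ii) *If $T_k=A(c\log N)^{k/N}$, where $A,c>0$ and $c\log N\ge e^2$, then*

$$P(\boldsymbol M_N\notin H)\le\exp\left\{-n^{-l}e^{-(l-1)eA\Delta}\left\lfloor\frac{N}{\log(c\log N)}\right\rfloor\right\}.$$

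Because of the factor $n^{-l}$, these are worst-case guarantees. They do not explain why the algorithms beat simple random sampling in practice.

## 3 Comparison With Earlier Arguments

### 3.1 The Proof By Strong Ergodicity

The original proof has five steps.

1. It verifies that $\pi_k$ is stationary for the $k$-th iteration.
2. It identifies the limit of $\pi_k$.
3. It bounds the transition probabilities from below.
4. It converts this into a bound on contraction coefficients.
5. It applies Theorem 4.5.1 of Winkler (2003), using Condition 3.

The proof of Theorem 2.1 keeps the third step and replaces the other four by the inequality $\prod(1-p_k)\le\exp(-\sum p_k)$.

We make no assertion about the limiting distribution of $\boldsymbol Z_k$, which is not part of the theorem. In fact, the stated hypotheses do not force $\pi_k$ to concentrate on $H$. The choice $g_k(t)=e^{-t}/(k+1)$ satisfies (2.1) and Conditions 1–3, while $\pi_k$ is positive everywhere and does not depend on $k$. The second step really needs the ratio of a non-optimal weight to an optimal weight to tend to zero, as it does in Section 2.4 when $T_k\to\infty$. Our proofs are unaffected by this point.

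### 3.2 Arguments Based On Dirichlet Forms

The proof of Theorem 2.2 combines two familiar tools. One is the estimation of a Dirichlet form along paths, which Holley and Stroock (1988) applied to annealing. Related $L^2$ bounds on hitting probabilities, for non-homogeneous chains with a common stationary distribution, are given by Shimizu and Shiraga (2021). The other is routing between tuples of distinct indices by means of their cycle structure, as in Day and Tripathi (1992). This material is not needed for Theorem 2.1.

## A APPENDIX : PROOFS

**Proof of Theorem 2.1:** Suppose that the $k$-th iteration is about to update the $r$-th coordinate of $\boldsymbol x$, and let $\boldsymbol y\in L_r(\boldsymbol x)$. This line has at most $n$ members, and their weights differ by a factor of at most $e^{\Delta_k}$. Hence, for either algorithm and conditionally on the past,

$$P(\text{the update moves to }\boldsymbol y)\ge\frac{e^{-\Delta_k}}{n},\qquad P(\text{the update examines }\boldsymbol y)\ge\frac1n. \tag{A.1}$$

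Given $\boldsymbol Z_k=\boldsymbol x$, choose $\boldsymbol z\in H$ such that $(z_1,\ldots,z_r,x_{r+1},\ldots,x_l)\in\mathcal S$ for every $r$. If repetitions are allowed, any $\boldsymbol z\in H$ will do. If they are forbidden and $h$ is symmetric, reorder an optimal tuple so that each index it shares with $\boldsymbol x$ has the same position in both.

By (A.1), with conditional probability at least $p_k=n^{-l}e^{-(l-1)\Delta_k}$, the first $l-1$ updates select $z_1,\ldots,z_{l-1}$ and the last update examines $\boldsymbol z$. In that event, $\boldsymbol M_{k+1}\in H$. Since a record in $H$ is never replaced,

$$P(\boldsymbol M_{N+1}\notin H)\le\prod_{k=1}^N(1-p_k)\le\exp\left(-\sum_{k=1}^Np_k\right).$$

If $\sum_kp_k=\infty$, the record therefore enters $H$ with probability one, and it is constant from then on. □

This completes the proof of the main theorem. The rest of the Appendix deals with the rates and with the additional case.

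**Proof of Corollary 2.3:** In (i), the sum in (2.2) is at least $N(N+1)^{-(l-1)/l}\ge N^{1/l}/2$. In (ii), let $m=\lfloor N/\log(c\log N)\rfloor$. Then $m\le N-1$, and $T_k\le eA$ for $k\le m$. Apply (2.2) with $N-1$ in place of $N$, and keep the first $m$ terms of the sum. □

From now on, repetitions are forbidden. Fix $\boldsymbol z\in H$, and relabel the observations so that $\boldsymbol z=(1,\ldots,l)$. Let $B$ be the set of tuples that can be joined to $\boldsymbol z$ by at most $l$ changes of one coordinate within $\mathcal S$. Write $\alpha_k=n^{-l}e^{-l\Delta_k}$.

**Lemma A.1** *Under Condition 1,*

(i) *$\pi_k(\boldsymbol x)\ge\alpha_k$ for every $\boldsymbol x\in B$;*

(ii) *$P(\boldsymbol Z_{k+1}\in B\mid\boldsymbol Z_k=\boldsymbol x)\ge\alpha_k$ for every $\boldsymbol x\in\mathcal S$.*

**Proof:** (i) The tuple $\boldsymbol z$ has the largest weight, so $\pi_k(\boldsymbol z)\ge n^{-l}$. Each change of one coordinate divides the weight by at most $e^{\Delta_k}$.

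(ii) By (A.1), it suffices to exhibit one sequence of $l$ updates that leads from $\boldsymbol x$ into $B$. Represent the current tuple by the directed graph on $\{1,\ldots,n\}$ with arrows $r\to x_r$, $1\le r\le l$. This graph is a disjoint union of paths and cycles, where isolated vertices count as paths and loops count as cycles.

At the $r$-th update, leave the tuple unchanged unless $r$ lies on a cycle. If it does, replace $x_r$ by an index absent from the tuple, which exists because $l<n$. Such an index is the first vertex of a path, so the change opens the cycle and creates no new one. After $l$ updates, no cycle is left.

A tuple without cycles belongs to $B$. Indeed, on a path $r_1\to\cdots\to r_j\to v$, the index $r_1$ is absent from the tuple and can be put in position $r_1$. This releases $r_2$, which can be put in position $r_2$, and so on. Treating the paths in turn, we reach $\boldsymbol z$ after $l$ changes. □

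Let $K_{k,r}$ be the transition matrix of the $r$-th update in the $k$-th iteration. For distinct $\boldsymbol x,\boldsymbol y$ on a line $L$ in direction $r$, the quantity $\pi_k(\boldsymbol x)K_{k,r}(\boldsymbol x,\boldsymbol y)$ equals $\pi_k(\boldsymbol x)\pi_k(\boldsymbol y)/\pi_k(L)$ for Algorithm 1 and $\min\{\pi_k(\boldsymbol x),\pi_k(\boldsymbol y)\}/n$ for Algorithm 2. It is thus symmetric in $\boldsymbol x$ and $\boldsymbol y$, and $\pi_k$ is stationary for $K_{k,r}$.

For $0\le r\le l$, let $u_{k,r}(\boldsymbol x)$ be the probability that the search, placed at $\boldsymbol x$ after $r$ updates of the $k$-th iteration, is not at $\boldsymbol z$ then or after any later update. Put $u_k=u_{k,0}$, so that $u_{k,l}=u_{k+1}$.

**Lemma A.2** *Let $b_k=\max_{\boldsymbol x\in B}u_{k+1}(\boldsymbol x)$. Under Conditions 1 and 3, $\sum_k\alpha_kb_k^2<\infty$.*

**Proof:** Write $\pi(f)=\sum_{\boldsymbol x}\pi(\boldsymbol x)f(\boldsymbol x)$. The function $u_{k,r-1}$ vanishes at $\boldsymbol z$ and equals $K_{k,r}u_{k,r}$ elsewhere. Hence $u_{k,r-1}\cdot K_{k,r}u_{k,r}=u_{k,r-1}^2$ everywhere. Expanding the square and using stationarity, we get

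$$\sum_{\boldsymbol x,\boldsymbol y}\pi_k(\boldsymbol x)K_{k,r}(\boldsymbol x,\boldsymbol y)\{u_{k,r}(\boldsymbol y)-u_{k,r-1}(\boldsymbol x)\}^2=\pi_k(u_{k,r}^2)-\pi_k(u_{k,r-1}^2). \tag{A.2}$$

The sum of (A.2) over $r=1,\ldots,l$ is $D_k=\pi_k(u_{k+1}^2)-\pi_k(u_k^2)\ge0$. Since $0\le u_k\le1$, telescoping and Condition 3 give

$$\sum_kD_k\le1+|\mathcal S|\sum_k\max_{\boldsymbol x}|\pi_{k+1}(\boldsymbol x)-\pi_k(\boldsymbol x)|<\infty.$$

Put $\eta_k=(nD_k/\alpha_k)^{1/2}$. By (A.2),

$$|u_{k,r}(\boldsymbol y)-u_{k,r-1}(\boldsymbol x)|\le\eta_k\quad\text{whenever}\quad\pi_k(\boldsymbol x)K_{k,r}(\boldsymbol x,\boldsymbol y)\ge\alpha_k/n. \tag{A.3}$$

Let $\boldsymbol x,\boldsymbol x'\in B$, possibly equal, lie on the same line in direction $r$, and let $\boldsymbol v$ be a tuple of largest weight on that line. From any point of the line, either algorithm moves to $\boldsymbol v$ with probability at least $1/n$. By Lemma A.1(i) and the symmetry noted above, (A.3) applies to the pairs $(\boldsymbol v,\boldsymbol x)$, $(\boldsymbol v,\boldsymbol v)$ and $(\boldsymbol x',\boldsymbol v)$. Therefore

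$$|u_{k,r}(\boldsymbol x)-u_{k,r-1}(\boldsymbol x')|\le3\eta_k. \tag{A.4}$$

The case $\boldsymbol x=\boldsymbol x'$ of (A.4) holds in every direction, and it yields $|u_{k+1}(\boldsymbol x)-u_{k,r}(\boldsymbol x)|\le3(l-r)\eta_k$ for $\boldsymbol x\in B$ and $0\le r\le l$. So, if $\boldsymbol x,\boldsymbol x'\in B$ differ only in the $r$-th coordinate,

$$|u_{k+1}(\boldsymbol x)-u_{k+1}(\boldsymbol x')|\le\{3(l-r)+3+3(l-r+1)\}\eta_k\le6l\eta_k.$$

Every member of $B$ is joined to $\boldsymbol z$ by at most $l$ such steps inside $B$, and $u_{k+1}(\boldsymbol z)=0$. Hence $b_k\le6l^2\eta_k$, and $\sum_k\alpha_kb_k^2\le36\,l^4n\sum_kD_k<\infty$. □

**Proof of Theorem 2.2:** Let $s_k=\max_{\boldsymbol x\in\mathcal S}u_k(\boldsymbol x)$, so that $0\le b_k\le s_{k+1}\le1$. By Lemma A.1(ii), for every $\boldsymbol x$,

$$u_k(\boldsymbol x)\le E\{u_{k+1}(\boldsymbol Z_{k+1})\mid\boldsymbol Z_k=\boldsymbol x\}\le s_{k+1}-\alpha_k(s_{k+1}-b_k).$$

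Thus $s_k$ is nondecreasing, and $\sum_k\alpha_k(s_{k+1}-b_k)\le1$. Since $s_1^2\le s_{k+1}^2\le2b_k^2+2(s_{k+1}-b_k)$, Lemma A.2 gives $s_1^2\sum_k\alpha_k<\infty$. By (2.1), $s_1=0$.

The search therefore visits $\boldsymbol z$ with probability one. Every tuple visited is either the initial record or has been examined. Hence the record enters $H$, and it is constant from then on. □
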